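\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\Bx}{\mathcal{B}}

\title{Bottlenecks Determine the Control Energy of\\ Structurally Controllable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Structural controllability certifies from the graph that an actuator set controls a network for almost all edge weights, but it gives no bound on the energy required. We prove a quantitative version for every digraph and every actuator set. Let $\nu$ be the largest ratio, rounded up, between the size of a set of unactuated nodes and the number of outside nodes that feed it. For a fixed horizon and a state matrix of bounded norm, the average control energy is at least exponential in $\nu$. Our main result is the converse. If the $n$ nodes have self-loops and the weights are perturbed independently, even by only $1/\mathrm{poly}(n)$, then with high probability the energy is at most $\exp(O(\nu\log^4 n))$. Without self-loops, one singular value must also be taken into account. The index $\nu$ is computed by maximum matching. We obtain a greedy placement whose guarantee involves no submodularity ratio, and we prove, up to logarithmic factors in the exponent, the empirical law $e^{n/K}$ for the energy achievable with $K$ actuators.
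\end{abstract}

\section{Introduction}

An actuator set is useful only if it can steer the network at an acceptable cost. Guo, Karaca, Summers and Kamgarpour~\cite{guo} therefore minimize the average control energy over actuator sets that are structurally controllable. For strongly connected graphs the constraint is a matroid, and the greedy algorithm has a guarantee in terms of a submodularity ratio~\cite{guo,guo2}. That guarantee is measured against the regularized energy of the empty set, so it says little about the energy actually attained. The constraint does not control this energy either. Lin's theorem~\cite{lin}, and the matching theory built on it~\cite{liu}, only make it finite. If all nodes have self-loops, a single actuator satisfies the constraint in any strongly connected network~\cite{cowan}.

This leaves a basic question open: what does the graph say about the energy of a given actuator set? Lower bounds are known. For stable symmetric networks with a fixed number of actuators, the energy grows exponentially with the number of nodes~\cite{pzb}. Yan et al.~\cite{yan} report the scaling $e^{n/K}$ for $K$ actuators. The largest distance from the actuators has been proposed as a predictor, on numerical and heuristic grounds~\cite{chen,alizadeh}; see~\cite{survey} for a recent survey. The rigorous upper bounds that we know depend on numerical data of the system. Those of~\cite{pzb} actuate all boundary nodes of a partition and involve the Gramians of its parts. The short-horizon asymptotics of~\cite{seidman} have constants that depend on the weights, and the bound of~\cite{tsiamis} assumes well-conditioned couplings in the staircase form. For dense random matrices, \cite{orourke} establishes controllability itself. We know of no upper bound in terms of the graph that applies to an arbitrary actuator set and comes close to a lower bound.

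This paper makes three contributions. First, we identify an isoperimetric quantity, the bottleneck index, and prove that it determines the logarithm of the energy up to a polylogarithmic factor in networks with self-loops and perturbed weights, see Lemma~\ref{lem:lower} and Theorem~\ref{thm:main}. The theorem makes no assumption on degrees, stability, normality or the number of actuators. Without self-loops, the logarithm of the energy is determined up to a square, and the same factor, by this index and one singular value. Second, we show that a bound on the index is a submodular covering constraint that can be checked by maximum matching. This gives a greedy algorithm with a guarantee on the unregularized energy, see Theorem~\ref{thm:greedy}. Third, we derive the scaling law of~\cite{yan}, up to logarithmic factors, for every strongly connected network with self-loops and bounded degree, see Corollary~\ref{cor:law}.

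Section~\ref{sec:form} gives the model. Section~\ref{sec:struct} introduces the index and a decomposition of the network. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:impl} treats computation and examples.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

Let $G=(V,E)$ be a digraph with $n\ge2$ nodes, with self-loops allowed. An edge $w\to v$ has weight $a_{vw}$. The vector of weights $a$ defines the matrix $A=(a_{vw})$, whose other entries are zero. For an actuator set $S\subset V$, the system is
\[
\dot x=Ax+B(S)u,\qquad B(S)=\operatorname{diag}(\mathbf 1(S)).
\]
As in~\cite{guo}, $S$ is \emph{capable} if some choice of weights makes this system controllable.

\begin{definition}
For $\phi\ge1$, the weights are \emph{$\phi$-perturbed} if they are independent, take values in $[-1,1]$, and have densities bounded by $\phi$.
\end{definition}

This is the setting of smoothed analysis~\cite{spielman}. It covers arbitrary nominal weights with independent uniform errors of width $1/\phi$.

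\subsection{Problem Statement}

For a horizon $T>0$, the average energy is measured by
\[
F(S)=\operatorname{tr}\big(W_T(S)^{-1}\big),\qquad W_T(S)=\int_0^Te^{A\tau}B(S)B(S)^\top e^{A^\top\tau}\,d\tau,
\]
with $F(S)=\infty$ if the Gramian is singular. An upper bound on $F$ also bounds the regularized metric $\operatorname{tr}((W_T(S)+\epsilon I)^{-1})$ of~\cite{guo}, for every $\epsilon$. Our aim is to estimate $F(S)$ for any given $S$, and to apply the estimate to the placement problem
\begin{equation}\label{eq:problem}
\min_S\ F(S)\quad\text{s.t.}\quad |S|\le K\text{ and $S$ is capable}.
\end{equation}
We assume that $K<n$ and that~\eqref{eq:problem} is feasible, and we denote an optimum by $S^*$.

\section{Characterization of Problem Structure}\label{sec:struct}

\subsection{Two Obstructions to Low Energy}

For $X\subset V$, let $\partial X$ be the set of nodes outside $X$ with an edge into $X$. Write $\cl X=X\cup\partial X$ and $\cl v=\cl{\{v\}}$. Throughout, $y$ denotes a row vector and $e_v$ a coordinate column vector.

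\begin{definition}
The \emph{bottleneck index} $\nu(S)$ is the least integer $q\ge1$ such that
\[
|X|\le q\,|\partial X|\qquad\text{for all }X\subset V\setminus S,
\]
or $\infty$ if there is none. The \emph{margin} $\sigma(S)$ is the minimum of $\|yA\|_2$ over unit vectors $y$ that vanish on $S$, with $\sigma(V)=1$.
\end{definition}

These quantify Lin's two conditions. The index is finite, and then at most $n$, exactly when every node is accessible from $S$. The margin is positive for almost all weights exactly when there is no dilation, which is the matching condition used in~\cite{guo}. Both give elementary lower bounds.

\begin{lemma}\label{lem:lower}
Let $S\ne V$ be capable, let the real weights be arbitrary, and put $\nu=\nu(S)$ and $\tau_0=T\|A\|_2$. Then
\[
F(S)\ \ge\ \frac{e^{-2\tau_0}}{T}\max\Big\{\frac{\nu!}{\tau_0^{\nu}},\ \frac1{T\sigma(S)}\Big\}^2 .
\]
\end{lemma}

\begin{proof}
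Choose $X\subset V\setminus S$ with $|X|>(\nu-1)|\partial X|$. By counting dimensions, there is a unit vector $y$ supported on $X$ such that $yA^j$ vanishes on $\partial X$ for $1\le j<\nu$. By induction, $yA^j$ is supported on $X$ for $j<\nu$. Hence $\|ye^{A\tau}B(S)\|_2\le e^{\tau_0}\tau_0^\nu/\nu!$ on $[0,T]$. Similarly, a vector attaining the margin satisfies $\|ye^{A\tau}B(S)\|_2\le e^{\tau_0}T\sigma(S)$. Now use $F(S)\ge1/(yW_T(S)y^\top)$.
\end{proof}

\subsection{Stability under Perturbation}

We will construct complex weights with low energy close to any given weights, and then transfer the estimate back. A \emph{box} of radius $\rho$ around $a\in\C^E$ consists of the vectors whose coordinates differ from those of $a$ by at most $\rho$ in real and in imaginary part. \emph{Generic} means outside the zero set of a nonzero polynomial. The norm $\|\cdot\|$ without a subscript is the maximum norm. Norms of polynomials are norms of their coefficient vectors. Until the end of the proof of Theorem~\ref{thm:main}, implied constants are absolute.

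\begin{lemma}\label{lem:stable}
Let $C(a)u=b(a)$ be a system of at most $n+1$ linear equations whose coefficients are polynomials of degree at most $d$ in $a$, where $d\ge1$. Suppose that it is solvable for generic $a$, and let $\kappa(a)$ be the least value of $\|u\|_1$ over its solutions. Let $a$ have independent coordinates whose real parts have densities at most $\phi$. For $0<\delta<1$ there is $\rho=\delta\phi^{-1}(nd)^{-O(1)}$ such that, with probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(a)] $\kappa(a')\le6n\,\kappa(a)$ and $\kappa(a)\le6n\,\kappa(a')$ for generic $a'$ in the box of radius $\rho$ around $a$.
\item[(b)] If $C(a)u=0$ and $e\in E$, then $\frac{\partial C}{\partial a_e}(a)\,u=C(a)u'$ for some $u'$ with $\|u'\|_1\le2n\|u\|_1/\rho$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. The point is that $\rho$ does not depend on the conditioning of $C(a)$.

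\subsection{Decomposition of the Network}

Fix $S$ with $\nu=\nu(S)<\infty$. Let $0<r\le n^{-c_0}$, where $c_0$ is a sufficiently large absolute constant, and put
\[
R=\lfloor\log_2n\rfloor+1,\qquad t=r^{4R},\qquad N=8\nu .
\]
Let $\Bx$ be a box of radius $r$ whose center has coordinates of modulus at most $1/(8n^2)$. On $\Bx$ we have $|a_e|\le1/(4n^2)$, so $\|yA\|\le\|y\|/(4n)$ and $\|A\|_2\le1/(4n)$.

For $X\subset V\setminus S$, we treat the states on $\partial X$ as inputs to $X$, as in the leader selection reformulation of~\cite{guo}. Let $A_X$ and $B_X$ be the submatrices of $A$ with rows $X$ and with columns $X$ and $\partial X$, respectively. Define
\[
M_X(z)=\begin{bmatrix}zI-A_X&-B_X\end{bmatrix},\qquad
\Psi(z)=\begin{bmatrix}(zI-A_X)^{-1}B_X\\ I\end{bmatrix},\qquad
|y|_X=\sup_{j\ge0}\|yA_X^jB_X\| .
\]
The columns of $M_X$ are indexed by $\cl X$, and entry $(v,w)$ vanishes unless $w\in\cl v$. The supremum is attained at some $j<n$. This follows from the Cayley--Hamilton theorem, since the moduli of the nonleading coefficients of the characteristic polynomial sum to at most $(1+\frac1{4n})^n-1<1$.

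An \emph{excursion} of $X$ is a polynomial $u(z)=\sum_{j<N}u_jz^j$ with $\sum_jA_X^jB_Xu_j=0$. Its \emph{trajectory} $x(z)=\Psi(z)u(z)$ is a polynomial of degree less than $N$. It equals $u(z)$ on $\partial X$, and on $X$ it equals
\begin{equation}\label{eq:traj}
\sum_i z^i\sum_{j>i}A_X^{j-1-i}B_Xu_j .
\end{equation}

The next lemma splits the network into $R$ layers. Each layer expands into nodes that can be excited by inexpensive excursions.

\begin{lemma}\label{lem:decomp}
There are a box $\Bx'\subset\Bx$ of radius $\sqrt t$, sets $V\setminus S=X_0\supset X_1\supset\dots\supset X_R=\emptyset$, and sets $H_i\subset\cl{X_i}\setminus\cl{X_{i+1}}$ such that, for every $i<R$,
\begin{enumerate}
\item[(a)] $|\cl U\cap H_i|\ge(1+\frac1{2\nu})|U|$ for all $U\subset X_i\setminus X_{i+1}$;
\item[(b)] for generic $a\in\Bx'$ and each $w\in H_i$, some excursion of $X_i$ has $x_w\neq0$ and $\|u\|_1\le t^{-27\nu}\|x_w\|_1$.
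\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that we have $X=X_i$, of size $s\ge1$, and a box of radius $r^{i+1}$. We construct $X_{i+1}$ of size at most $s/2$, the set $H_i$, and a sub-box of radius $r^{i+2}$ on which (b) holds. This suffices because $r^{R+1}\ge\sqrt t$.

\emph{Choice of a point.} Draw $a$ uniformly from the concentric box of radius $\rho_i=r^{i+1}/2$. Consider the bipartite graph that joins each $v\in X$ to the columns $w\in\cl v$. Call $I\subset\cl X$ a basis if it can be perfectly matched with $X$. For example, $X$ is a basis. Let $\Delta_I(z)$ be the minor of $M_X(z)$ on the columns $I$.

Fix a basis, a matching for it, and $\zeta$ with $\zeta^N=1$. Let $D$ be the set of nodes matched to themselves. The minor $\Delta_I(\zeta)$ is affine in the weight of each other matched pair. The coefficient of the product of these weights is $\pm\det(\zeta I-A_D)$, which has modulus at least $1/2$. We have $\mathbb E|a_e-c|^{-1}\le2/\rho_i$ for every $c\in\C$. Integrating one weight at a time therefore gives $\mathbb E|\Delta_I(\zeta)|^{-1}\le2(2/\rho_i)^s$. There are at most $Nn^s$ pairs $(I,\zeta)$. By Markov's inequality, with probability at least $3/4$,
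\begin{equation}\label{eq:minors}
|\Delta_I(\zeta)|\ge t^{2s}\qquad\text{for all bases $I$ and all $\zeta$ with $\zeta^N=1$}.
\end{equation}
For $w\in\cl X$ and $j<N$, consider the linear system saying that $u$ is an excursion and that the coefficient of $z^j$ in $x_w$ is $1$. Apply Lemma~\ref{lem:stable} with $\delta=1/(4nN)$ to each such system that is generically solvable. Almost surely, the others are not solvable at $a$. Fix $a$ for which all these conclusions hold.

\emph{Weakly excited nodes have small rank.} Let $Z$ consist of those $w\in\cl X$ for which every excursion satisfies $\|x_w\|_2\le t^{26\nu}\|u\|_2$. If $w\in\cl X\setminus Z$, one of the above systems for $w$ has $\kappa(a)\le N\sqrt n\,t^{-26\nu}$. By Lemma~\ref{lem:stable}(a), assertion (b) holds for $w$ on the box of radius $r^{i+2}$ around $a$. We claim that
\begin{equation}\label{eq:rank}
k:=\min_{U\subset X}\big(|\cl U\cup Z|-|U|\big)\le\frac{s}{4\nu}.
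\end{equation}
Suppose not. By the deficiency form of Hall's theorem, a largest matching that avoids $Z$ has size $s-|Z|+k$. Augmenting it gives a basis $I$ that misses a set $Z'\subset Z$ of size $k$. By the identity for complementary minors, the square submatrix of $\Psi(\zeta)$ on the rows $\cl X\setminus I$ has determinant of modulus
\[
|\Delta_I(\zeta)|/|\det(\zeta I-A_X)|\ge t^{2s}/2 .
\]
Also $\|\Psi(\zeta)\|_2^n\le2$. Let $\Psi'(\zeta)$ consist of the rows $Z'$ of $\Psi(\zeta)$. If at least $k/2$ of its $k$ singular values were at most $t^{25\nu}$, that determinant would have modulus at most $2t^{25\nu k/2}\le2t^{3s}$, which is too small. Hence $\bigoplus_\zeta\Psi'(\zeta)$ has more than $Nk/2>s$ singular values above $t^{25\nu}$.

The discrete Fourier transform identifies this direct sum with the map $u\mapsto N^{-1/2}(\Psi'(\zeta)u(\zeta))_\zeta$ on polynomials of degree less than $N$. The excursions form a subspace of codimension at most $s$. On that subspace, Parseval's identity bounds the norm of the map by $\sqrt k\,t^{26\nu}<t^{25\nu}$. This contradiction proves~\eqref{eq:rank}.

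\emph{Pruning.} As in expander pruning~\cite{saranurak}, we remove a set that expands poorly. Let $X_{i+1}$ minimize $\Phi(U)=|\cl U\cup Z|-(1+\frac1{2\nu})|U|$ over $U\subset X$, and put $H_i=\cl X\setminus(\cl{X_{i+1}}\cup Z)$. The definition of $\nu$ gives $|X_{i+1}|/(2\nu)\le\Phi(X_{i+1})\le k$, so $|X_{i+1}|\le s/2$. The inequality $\Phi(X_{i+1}\cup U)\ge\Phi(X_{i+1})$ is exactly (a).
\end{proof}

\section{Performance Guarantee}\label{sec:main}

We now show that the two obstructions of Lemma~\ref{lem:lower} are the only ones.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $G$ be any digraph with $\phi$-perturbed weights. Fix $T>0$, $0<\delta<1$, and $S$ with $\nu(S)<\infty$. With probability at least $1-\delta$, every $S'\supseteq S$ with $\sigma(S')>0$ satisfies
\begin{equation}\label{eq:main}
\log F(S')\ \le\ c\,\nu(S)\,(\log n)^3\,\log\frac{n\phi}{\delta\,\min\{T,1\}\,\min\{\sigma(S'),1\}} .
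\end{equation}
If every node has a self-loop, the same holds for all $S'\supseteq S$ with the factor $\min\{\sigma(S'),1\}$ deleted.
\end{theorem}

The main case is $S'=S$. To explain the proof, suppose that the sequence $yA^j$ is almost invisible on $S$. Differentiating an excursion with respect to a weight shows that each coordinate in the first layer almost satisfies a recurrence of order $O(\nu)$. Its $z$-transform can then be continued into the spectrum at a cost exponential in $\nu$ rather than in $n$. A uniform Hautus test and a separation estimate for poles show that the continuation has negligible residues away from zero. Thus the sequence is small on the first layer, and we proceed to the next.

For the next three lemmas, fix $i$ with $X=X_i\neq\emptyset$, and put $Y=X_i\setminus X_{i+1}$ and $H=H_i$. Let $M(z)$ be the submatrix of $M_X(z)$ with rows $Y$ and columns $H$, and let $a$ be uniform in $\Bx'$. The first lemma uses a net argument of the kind familiar for rectangular random matrices~\cite{rv}.

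\begin{lemma}\label{lem:hautus}
Put $q=16\nu+2$ and $g=1+qR$. With probability at least $1-t$,
\[
\|yM(z)\|\ge t^{g}\|y\|\qquad\text{for all }y\in\C^Y\text{ and }t\le|z|\le5 .
\]
\end{lemma}

\begin{proof}
Suppose that $(y,z)$ violates the inequality, with $\|y\|=y_{v_0}=1$. For $j\ge1$, put $U_j=\{v:|y_v|>t^j\}$ and $n_j=|U_j|$. Since $1\le n_j\le n$, there is $k$ with $q<k\le g$ and $n_k\le2n_{k-q}$.

Round $z$ and the coordinates in $U_k\setminus\{v_0\}$ to the square lattice of spacing $t^k$. Keep $y_{v_0}=1$ and set the remaining coordinates to zero. The resulting pair $(y',z')$ satisfies
\begin{equation}\label{eq:net}
\|y'M(z')\|\le8t^k .
\end{equation}
A node that first appears in $U_j$ has $O(t^{-2(k-j+1)})$ possible rounded values. The number $z'$ has $O(t^{-2k})$ values, and takes the place of $v_0$ in this count. So, given the sets $U_j$ and $v_0$, there are at most $O(1)^{n_k}\,t^{-2\sum_{j\le k}n_j}$ rounded pairs.

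Fix one such pair. For $w\in H$, let $\ell=\ell(w)$ be the least $j$ with $w\in\cl{U_j}$, and suppose that $\ell\le k-3$. If some edge $w\to v$ has $|y'_v|\ge t^{\ell+1}/2$, the randomness of $a_{vw}$ shows that coordinate $w$ satisfies~\eqref{eq:net} with probability at most
\[
\frac{\pi(8t^k)^2}{4t\,|y'_v|^2}\le t^{2(k-\ell-2)} .
\]
If there is no such edge, then $w\in U_\ell$. In that case the coordinate has modulus at least $|z'y'_w|-t^{\ell+1}/8\ge t^{\ell+1}/8>8t^k$, so the probability is zero.

Different columns contain disjoint sets of weights. Moreover, $k-\ell(w)-2$ counts the indices $j\le k-3$ with $w\in\cl{U_j}$. By Lemma~\ref{lem:decomp}(a), the probability of~\eqref{eq:net} is therefore at most $t^{(2+1/\nu)\sum_{j\le k-3}n_j}$. We have $\sum_{j\le k-3}n_j\ge(q-2)n_k/2=8\nu n_k$. Multiplying by the number of rounded pairs gives at most $O(1)^{n_k}t^{8n_k-6n_k}$.

For given $k$ and $n_k$, there are at most $n(nk)^{n_k}$ choices of $U_1,\dots,U_k$ and $v_0$. The failure probability is thus at most $g\sum_{j\ge1}(n^{O(1)}t^2)^j\le t$.
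\end{proof}

Eigenvalue separation is known for dense Gaussian perturbations~\cite{banks}. Here only the weights on a prescribed graph are random, so we argue differently.

\begin{lemma}\label{lem:gap}
Fix $\Gamma\in\C^{H\times Y}$ such that $f(z,a)=\det(M(z)\Gamma)$ is not the zero polynomial. With probability at least $1-2n^3t$, every nonzero root $\lambda$ of $f(\cdot,a)$ is simple and has distance at least $t|\lambda|$ from the other nonzero roots.
\end{lemma}

\begin{proof}
The polynomial $f$ is homogeneous in $(z,a)$ and affine in each weight. Divide it by the largest power of $z$ that divides it, and keep the name $f$. We may assume that $f$ still depends on $z$. A repeated irreducible factor could involve no weight, so by homogeneity it would be $z$. Hence $f$ is squarefree, and the resultant of $f$ and $\partial f/\partial z$ with respect to $z$ is a nonzero polynomial in $a$. Its degree in each weight is at most $2n$.

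Condition on all weights but one and take a union bound over $E$. With probability at least $1-2n^3t$, the resultant stays nonzero when any single weight is moved by less than $t$. On each such disc, the roots of $f$ are simple and holomorphic in that weight.

Let $\lambda\ne0$ be a root at $a$. Homogeneity gives $\sum_ea_e\,\partial\lambda/\partial a_e=\lambda$. Since $\sum_e|a_e|\le1/4$, some edge $e$ has $|\partial\lambda/\partial a_e|\ge4|\lambda|$. Move only $a_e$. If a number is a root for two values of $a_e$, then it is a root for all values, since $f$ is affine in $a_e$. By simplicity, the nonconstant branch through $\lambda$ never takes such a value. This branch is therefore injective, and its image contains no other root of $f(\cdot,a)$. By Koebe's one-quarter theorem, the image contains the open disc of radius $t|\lambda|$ around $\lambda$.
\end{proof}

\begin{lemma}\label{lem:layer}
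There is an integer $g'=O(\nu R)$, independent of $i$ and $r$, such that with probability at least $1-1/(2n)$,
\[
|yA_X^Je_v|\le5^Jt^{-g'}\max\{|y|_X,\ (3t)^J\|y\|\}\qquad\text{for all }y\in\C^X,\ v\in Y,\ J\ge0 .
\]
\end{lemma}

\begin{proof}
In this proof we write $A,B$ for $A_X,B_X$, and $\lesssim$ hides a factor $t^{-O(\nu R)}$. Let $\Gamma$ have independent standard complex Gaussian entries. By Lemma~\ref{lem:hautus}, $M(z)$ has full row rank for some $(z,a)$, so Lemma~\ref{lem:gap} applies to almost every $\Gamma$. Except with probability $\frac1{4n}+t+4n^3t\le\frac1{2n}$, the point $a$ satisfies all of the following:
\begin{itemize}
\item Lemma~\ref{lem:stable}(b) for $C=[B\ AB\ \cdots\ A^{n+N}B]$ and $b=0$, with $2n/\rho\le1/t$;
\item Lemma~\ref{lem:decomp}(b) and Lemma~\ref{lem:hautus};
\item Lemma~\ref{lem:gap} for a set of matrices $\Gamma$ of probability at least $1/2$.
\end{itemize}
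The last item uses Fubini's theorem and Markov's inequality. Fix such a point.

\emph{Step 1: short recurrences.} For $w\in H$, take the excursion of Lemma~\ref{lem:decomp}(b), padded with zeros so that $Cu=0$. For an edge $w\to v$ with $v\in X$, the product rule and~\eqref{eq:traj} give
\[
\frac{\partial C}{\partial a_{vw}}\,u=x_w(A)e_v .
\]
Since $\|yA^jC\|\le|y|_X$, Lemma~\ref{lem:stable}(b) yields $|yA^jx_w(A)e_v|\le t^{-28\nu}\|x_w\|_1|y|_X$ for every $j\ge0$. Put $p_w(z)=z\,x_w(z)/\|x_w\|_1$. Then
\begin{equation}\label{eq:rec}
|yA^jp_w(A)e_v|\lesssim|y|_X\qquad\text{for all }j\ge0,\ v\in X,\ w\in H\cap\cl v .
\end{equation}
The case $v=w$ follows from $Ae_w=\sum_{v'}a_{v'w}e_{v'}$.

\emph{Step 2: a grid.} The polynomials $p_w$ have at most $nN$ roots in total. Choose at most $t^{-4}$ real numbers, starting in $[-3,-2]$ and ending in $[2,3]$, with consecutive gaps at most $t^3$. Choose them at distance at least $t^4$ from the real and imaginary parts of all these roots. Used as both coordinates, they divide a square $Q_\infty\subset\{|z|\le5\}$ into rectangular cells. On the grid lines, $|z-\zeta|\ge t^5(1+|\zeta|)$ for each root $\zeta$. As $\|p_w\|_1=1$, it follows that
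\begin{equation}\label{eq:plower}
|p_w(z)|\ge t^{5N}\quad\text{on the grid lines}.
\end{equation}
Let $Q_0$ be the smallest rectangle of cells containing $[-t,t]^2$. It lies in $\{|z|\le3t\}$. Call the remaining cells \emph{outer}. They lie in $\{t\le|z|\le5\}$.

\emph{Step 3: continuation.} The divided difference $D_w(z)=(p_w(z)I-p_w(A))(zI-A)^{-1}$ is a polynomial in $z$ and $A$. For $|z|\le5$, the moduli of its coefficients as a polynomial in $A$ sum to at most $N5^N$. On the grid lines, define $\hat y^w(z)=yD_w(z)/p_w(z)$. If $w,w'\in H\cap\cl v$, then direct expansion gives
\[
\hat y^w_v-\hat y^{w'}_v=\frac{y\,[D_w(z)p_{w'}(A)-D_{w'}(z)p_w(A)]\,e_v}{p_w(z)\,p_{w'}(z)} .
\]
By~\eqref{eq:rec} and~\eqref{eq:plower}, this has modulus $\lesssim|y|_X$. Furthermore,
\[
\big(\hat y^wM_X(z)\big)_w=
\begin{cases}
y_w-y\,p_w(A)e_w/p_w(z),&w\in X,\\
-yD_w(z)Be_w/p_w(z),&w\in\partial X .
\end{cases}
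\]
For each $v\in Y$, choose $w(v)\in H\cap\cl v$, which exists by Lemma~\ref{lem:decomp}(a), and put $\hat y_v=\hat y_v^{w(v)}$. A column $w\in H$ of $M_X$ is supported on $Y$, because $w\notin\cl{X_{i+1}}$. The last two displays therefore give
\begin{equation}\label{eq:cont}
\hat y(z)M(z)=y^0+\xi(z),\qquad\|\xi(z)\|\lesssim|y|_X,
\end{equation}
on the grid lines. Here $y^0$ is the constant vector equal to $y$ on $H\cap X$ and to zero on $H\cap\partial X$.

\emph{Step 4: a right inverse.} Put $\Xi(z)=\Gamma(M(z)\Gamma)^{-1}$. For fixed $z$ in an outer cell, take a singular value decomposition of $M(z)$. By unitary invariance and Lemma~\ref{lem:hautus},
\[
\|\Xi(z)\|_2\le\big(1+\|\Gamma_2\|_2\|\Gamma_1^{-1}\|_2\big)\sqrt n\,t^{-g},
\]
where $\Gamma_1$ and $\Gamma_2$ are independent standard complex Gaussian matrices and $\Gamma_1$ is square. We have $\mathbb E\|\Gamma_2\|_2\le n$. The norm of each row of $\Gamma_1^{-1}$ is distributed as the reciprocal of the modulus of a standard complex Gaussian, so $\mathbb E\|\Gamma_1^{-1}\|_2\le n\sqrt\pi$.

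By Markov's inequality, with probability at least $3/4$ over $\Gamma$, the integral of $\|\Xi(z)\|_2$ over the boundaries of all outer cells is $\lesssim1$. Fix such a $\Gamma$ for which Lemma~\ref{lem:gap} also holds. Then $\Xi$ has no pole on these boundaries. Each outer cell has diameter less than $t^2$, so it contains at most one pole, and that pole is simple.

\emph{Step 5: residues.} Let $Q$ be an outer cell containing a pole $\lambda$, and let $\eta$ be the residue of $y^0\Xi$ there. Multiplying~\eqref{eq:cont} by $\Xi$ gives $\hat y=y^0\Xi+\xi\Xi$. Multiplying again by $M$ gives $y^0\Xi M=y^0+\xi-\xi\Xi M$. Hence
\[
\eta M(\lambda)=\frac1{2\pi\mathrm i}\oint_{\partial Q}(\xi-\xi\Xi M)\,dz .
\]
The right side has norm $\lesssim|y|_X$, so Lemma~\ref{lem:hautus} gives $\|\eta\|\lesssim|y|_X$. Consequently
\[
\Big\|\oint_{\partial Q}z^J\hat y\,dz\Big\|=\Big\|2\pi\mathrm i\,\lambda^J\eta+\oint_{\partial Q}z^J\xi\Xi\,dz\Big\|\lesssim5^J|y|_X .
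\]
The same bound holds for an outer cell without a pole. The sum of these integrals over the at most $t^{-8}$ outer cells is the integral over $\partial Q_\infty$ minus the integral over $\partial Q_0$.

On $\partial Q_0$ we have $\|\hat y\|\lesssim\|y\|$ by~\eqref{eq:plower}, so that integral is $\lesssim(3t)^J\|y\|$. On $\partial Q_\infty$ we have $|z|\ge2$ and, with $w=w(v)$,
\[
\hat y_v(z)=y(zI-A)^{-1}e_v-\frac1{p_w(z)}\sum_{j\ge0}z^{-j-1}yA^jp_w(A)e_v .
\]
The second term has modulus $\lesssim|y|_X$ by~\eqref{eq:rec}. The first term, multiplied by $z^J$, integrates to $2\pi\mathrm i\,yA^Je_v$. Combining these estimates proves the lemma.
\end{proof}

We now chain the layers. For $y\in\C^V$, put $\omega_S(y)=\sup_{j\ge0}\|yA^jB(S)\|$. As before, the supremum is attained at some $j<n$.

\begin{lemma}\label{lem:chain}
There is an integer $m=O(\nu R^3)$, independent of $r$ and $\Bx$, such that on a subset of $\Bx$ of positive measure,
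\[
\|yA^m\|\le r^{-m}\max\{\omega_S(y),\ r^{4m}\|y\|\}\qquad\text{for all }y\in\C^V .
\]
\end{lemma}

\begin{proof}
Since $R\le n$, Lemma~\ref{lem:layer} holds for all layers on at least half of $\Bx'$. Take such weights, and put
\[
J=8R(g'+1),\quad m=RJ,\quad b_0=\max\{\omega_S(y),(3t)^J\|y\|\},\quad b_{i+1}=5^Jt^{-g'-1}b_i .
\]
We claim that $|(yA^j)_v|\le b_i$ whenever $v\notin X_i$ and $j\ge iJ$. This is clear for $i=0$.

Assume the claim for $i$. Fix $j\ge iJ$, put $X=X_i$, and let $y'$ be the restriction of $yA^j$ to $X$. By induction on $l$, the vector $y'A_X^l$ differs from the restriction of $yA^{j+l}$ by at most $b_i$. Reading the equation $yA^{j+l+1}=(yA^{j+l})A$ on $\partial X$ then gives $|y'|_X\le2b_i$. Also $(3t)^J\|y'\|\le b_i$. For $v\in X_i\setminus X_{i+1}$, Lemma~\ref{lem:layer} now gives
\[
|(yA^{j+J})_v|\le b_i+2\cdot5^Jt^{-g'}b_i\le b_{i+1},
\]
which proves the claim.

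Since $X_R=\emptyset$ and $t^J=r^{4m}$, we obtain $\|yA^m\|\le b_R\le15^mr^{-m/2}\max\{\omega_S(y),r^{4m}\|y\|\}$. Finally, $15\le r^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ again be the real random matrix. Put $\beta=32n^3/\min\{T,1\}$ and $\tilde A=A/\beta+\theta I$. We take $\theta=0$ for the first assertion and $\theta=1/(16n^2)$ for the assertion on self-loops. The weights of $\tilde A$ have modulus at most $1/(8n^2)$ and densities at most $\phi\beta$. The margin $\tilde\sigma$ of $S'$ for $\tilde A$ is at least $\sigma(S')/\beta$ in the first case and at least $1/(32n^2)$ in the second. Below, $\omega$ refers to $\tilde A$.

\emph{Transfer to real weights.} Let $r_0=\delta/(\phi\beta n^{c_1})$, with $c_1\ge c_0$ a large absolute constant. For $v\in V$ and $r=r_0^l$, where $l\ge1$, consider the system with
\[
C=\begin{bmatrix}B(S)&\tilde AB(S)&\cdots&\tilde A^{n-1}B(S)&r^{4m}I\end{bmatrix},\qquad b=\tilde A^me_v .
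\]
By duality, $\kappa=\max\{|yb|:\|yC\|\le1\}$. Apply Lemma~\ref{lem:stable}(a) with failure probability $\delta2^{-l}/n$. The resulting radius is at least $r$. By Lemma~\ref{lem:chain}, the box of radius $r$ around the weights of $\tilde A$ contains generic points with $\kappa\le r^{-m}$. So, with probability at least $1-\delta$,
\begin{equation}\label{eq:real}
\|y\tilde A^m\|\le6n\,r^{-m}\max\{\omega_S(y),r^{4m}\|y\|\}\qquad\text{for all $y$ and all }r=r_0^l .
\end{equation}

\emph{Use of the margin.} Given $S'$, let $r=r_0^l$ for the least $l\ge1$ such that $r\le\tilde\sigma/(2n)$. Splitting $y$ into its parts on and off $S'$ gives $\|y\|\le r^{-1}\max\{\|y\tilde A\|,\omega_{S'}(y)\}$. Iterating this $m$ times and using~\eqref{eq:real}, we get
\[
\|y\|\le6n\,r^{-2m}\max\{\omega_{S'}(y),r^{4m}\|y\|\}.
\]
Since $6nr^{2m}<1$, it follows that $\omega_{S'}(y)\ge\mu\|y\|$, where $\mu=r^{4m}$.

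\emph{Passage to the Gramian.} Let $y$ be real with $\|y\|=1$, and put $\omega=\omega_{S'}(y)$. Choose $j<n$ and $v\in S'$ with $|y\tilde A^je_v|=\omega$. Then $\mu\le\omega\le(4n)^{-j}$. All derivatives of $\psi(s)=ye^{\tilde As}e_v$ are bounded by $\omega$ at $0$, and hence by $3\omega$ on $[0,1]$.

Put $h=1/(8n)$. For $s\in[0,h]$, the $j$th forward difference of $\psi$ at $s$ with step $h$ is $h^j$ times an average of $\psi^{(j)}$ over part of $[0,1/8]$. Its modulus is therefore at least $h^j\omega/2$. Integrating over $s$ gives
\[
\int_0^1|\psi|\ \ge\ (h/2)^{j+1}\omega\ \ge\ \frac{\mu^3}{16n}.
\]
Now $1/\beta\le T$ and $\psi(s)=e^{\theta s}ye^{As/\beta}e_v$. Hence $yW_T(S')y^\top\ge(2\beta)^{-1}(\mu^3/16n)^2$, and $F(S')\le512n^4\beta\mu^{-6}$. Finally, $\log(1/\mu)=4m\log(1/r)$ with $m=O(\nu\log^3n)$, and $1/r\le2n/(r_0\tilde\sigma)$. This gives both assertions.
\end{proof}

From now on, $T$ is fixed and $\|A\|_2$ is bounded by a fixed constant. Implied constants may depend on these two numbers. Put $L=\log(n\phi/\delta)$. Lin's theorem says that if one choice of weights gives controllability, then almost all do. Lemma~\ref{lem:lower} and Theorem~\ref{thm:main} give the corresponding statement for energy.

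\begin{corollary}
Suppose that every node has a self-loop. If some choice of weights gives $F(S)\le F_0$, where $F_0\ge2$, then any $\phi$-perturbed weights give $\log F(S)=O(L\log^3n\cdot\log F_0)$ with probability at least $1-\delta$. In particular, for $\phi$ and $1/\delta$ polynomial in $n$, the energy is quasi-polynomial in $n$ if and only if $\nu(S)$ is polylogarithmic.
\end{corollary}

\section{Implementation and Examples}\label{sec:impl}

\subsection{Matching Check and Greedy Placement}

For an integer $q\ge1$, define the deficiency
\[
d_q(S)=\max_{X\subset V\setminus S}\big(|X|-q|\partial X|\big).
\]
Then $\nu(S)\le q$ exactly when $d_q(S)=0$. The following algorithm uses this test.
\begin{enumerate}
\item For $q=1,2,\dots,n$, start from the empty set and repeatedly add the node that decreases $d_q$ most, for at most $\lfloor K\log n\rfloor+1$ steps. Keep the first set for which $d_q$ reaches zero.
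\item If some node has no self-loop, choose $n-K$ rows of $A$ whose least singular value is at least $\sigma_{n-K}(A)/(2n)$, and add the other $K$ nodes to the set.
\end{enumerate}
Here $\sigma_j(A)$ is the $j$th largest singular value. The strong rank-revealing QR factorization of Gu and Eisenstat~\cite{gu} finds such rows in polynomially many arithmetic operations. Denote the output by $S^{\mathrm G}$, and put $\Lambda=\max\{1,\log F(S^*)\}$.

\begin{theorem}\label{thm:greedy}
The function $-d_q$ is nondecreasing and submodular, and is evaluated by one maximum matching. The algorithm returns at most $K(1+\log n)+1$ nodes. For $\phi$-perturbed weights, with probability at least $1-\delta$,
\[
\log F(S^{\mathrm G})=O\big(\Lambda(\Lambda+L)\log^3n\big).
\]
If every node has a self-loop, the algorithm reads only the graph, and the bound improves to $O(\Lambda L\log^3n)$.
\end{theorem}

\begin{proof}
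Form a bipartite graph with $q+1$ left copies and $q$ right copies of each node. Join left copies of $v$ to right copies of $w$ when $w\in\cl v$. We have $|X|-q|\partial X|=(q+1)|X|-q|\cl X|$. By Hall's theorem, $d_q(S)$ is thus $(q+1)|V\setminus S|$ minus the largest number of left copies of $V\setminus S$ that can be matched. This number is a transversal matroid rank, so $-d_q$ is submodular. Monotonicity is immediate.

Suppose that some set of at most $K$ nodes has index at most $q$. By the standard covering argument~\cite{wolsey}, each greedy step multiplies $d_q$ by at most $1-1/K$. Since $d_q(\emptyset)=n$ and $d_q$ is an integer, step 1 succeeds for this $q$. So step 1 returns a set $S$ that is independent of the weights and has $\nu(S)\le\nu(S^*)$.

Interlacing gives $\sigma(S^*)\le\sigma_{n-K}(A)$, so step 2 ensures $\sigma(S^{\mathrm G})\ge\sigma(S^*)/(2n)$. By Lemma~\ref{lem:lower}, both $\nu(S^*)$ and $\log(1/\sigma(S^*))$ are at most $O(\Lambda)$. Apply Theorem~\ref{thm:main} with $S'=S^{\mathrm G}$.
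\end{proof}

\subsection{Networks of Bounded Degree}

For arbitrary weights, it is NP-hard even to decide whether $K$ actuators can give finite energy~\cite{olshevsky}. For perturbed sparse networks, the budget in~\eqref{eq:problem} can be respected with a nearly optimal exponent.

\begin{corollary}\label{cor:law}
Let $G$ be strongly connected, with a self-loop at every node, degrees bounded by a constant $\Delta$, and $\phi$-perturbed weights. For each $1\le K<n$, a set $S$ with $|S|\le K$ can be computed from $G$ in polynomial time such that, with probability at least $1-\delta$,
\[
\frac nK\log\frac nK-O(1)\ \le\ \log F(S^*)\ \le\ \log F(S)\ \le\ O\Big(\Delta\,\frac nK\,L\log^3n\Big).
\]
\end{corollary}

\begin{proof}
Taking $X=V\setminus S^*$ gives $\nu(S^*)\ge n/K-1$, so Lemma~\ref{lem:lower} gives the lower bound.

For the upper bound, take a spanning tree directed away from its root. Repeatedly cut off a lowest subtree with at least $\lceil n/K\rceil$ nodes, and keep any remainder as a last piece. This gives at most $K$ pieces, each with at most $\Delta\lceil n/K\rceil$ nodes. Let $S$ consist of their roots. Every piece that meets a set $X\subset V\setminus S$ contains a node of $\partial X$. Hence $\nu(S)\le\Delta\lceil n/K\rceil$, and Theorem~\ref{thm:main} applies.
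\end{proof}

\subsection{Three Examples}

\emph{Distance and actuator density do not determine the energy.} Take a complete binary tree with self-loops, directed away from an actuated root, and add equally many isolated actuated nodes. More than half of the nodes are actuators, and all nodes are within distance $\log_2n$ of one. Yet $\nu=n/2-1$, so $\log F=\Omega(n\log n)$ for all weights in $[-1,1]$.

\emph{Quasi-polynomial cannot be replaced by polynomial.} Take the tree alone, reverse its edges, and actuate its leaves. The density and the distance are essentially the same, but now $\nu=1$. Theorem~\ref{thm:main} gives $\log F=O(L\log^3n)$. On the other hand, apply the argument of Lemma~\ref{lem:lower} to the coordinate vector of the root, with the depth in place of $\nu$. It gives $F\ge n^{\Omega(\log\log n)}$.

\emph{The margin is needed without self-loops.} Take actuated nodes $s_1,\dots,s_k$ and unactuated nodes $v_1,\dots,v_k$. Give the edges $s_i\to v_i$ weights in $[0.1,0.2]$ and the edges $s_i\to v_{i+1}$ weights in $[0.9,1]$. The actuator set is capable and $\nu=1$. Solving the bidiagonal recurrence shows that $\sigma\le(2/9)^{k-1}$, so the energy is exponential in $n$. Exchanging the two ranges gives $\sigma\ge0.7$ on the same graph.

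\section{Conclusions}

For networks with self-loops and perturbed weights, the bottleneck index determines the logarithm of the control energy of any given actuator set up to a polylogarithmic factor. On general digraphs, the index and the margin together give upper and lower bounds that are quadratically related, up to such a factor. A bound on the index therefore strengthens structural controllability to a constraint that limits the energy and can still be checked by maximum matching.

Three questions remain. We have not determined the correct power of $\log n$. Without self-loops, our upper bound contains the product of $\nu$ and $\log(1/\sigma)$, whereas the lower bound contains their maximum. Finally, the proof uses independent weights and does not cover networks constrained to be symmetric.

\begin{thebibliography}{99}
\bibitem{guo} B. Guo, O. Karaca, T. H. Summers, and M. Kamgarpour, ``Actuator placement for optimizing network performance under controllability constraints,'' arXiv:1903.08120, 2019.
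\bibitem{guo2} B. Guo, O. Karaca, T. Summers, and M. Kamgarpour, ``Actuator placement under structural controllability using forward and reverse greedy algorithms,'' arXiv:1912.05149, 2019.
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 19, 1974.
\bibitem{liu} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Controllability of complex networks,'' \emph{Nature}, vol. 473, 2011.
\bibitem{cowan} N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg, and C. T. Bergstrom, ``Nodal dynamics, not degree distributions, determine the structural controllability of complex networks,'' \emph{PLoS ONE}, vol. 7, 2012.
\bibitem{pzb} F. Pasqualetti, S. Zampieri, and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.
\bibitem{yan} G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu, and A.-L. Barab\'asi, ``Spectrum of controlling and observing complex networks,'' \emph{Nature Physics}, vol. 11, 2015.
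\bibitem{chen} Y.-Z. Chen, L.-Z. Wang, W.-X. Wang, and Y.-C. Lai, ``Energy scaling and reduction in controlling complex networks,'' \emph{R. Soc. Open Sci.}, vol. 3, 160064, 2016.
\bibitem{alizadeh} S. Alizadeh, M. P\'osfai, and A. Ghasemi, ``Controllability of complex networks: input node placement restricting the longest control chain,'' arXiv:2212.04718, 2022.
\bibitem{survey} L. Ballotta et al., ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{seidman} T. I. Seidman, ``How violent are fast controls?'' \emph{Math. Control Signals Systems}, vol. 1, 1988.
\bibitem{tsiamis} A. Tsiamis and G. J. Pappas, ``Linear systems can be hard to learn,'' in \emph{IEEE Conference on Decision and Control}, 2021.
\bibitem{orourke} S. O'Rourke and B. Touri, ``Controllability of random systems: Universality and minimal controllability,'' arXiv:1506.03125, 2015.
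\bibitem{spielman} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol. 51, 2004.
\bibitem{saranurak} T. Saranurak and D. Wang, ``Expander decomposition and pruning: Faster, stronger, and simpler,'' in \emph{SODA}, 2019.
\bibitem{rv} M. Rudelson and R. Vershynin, ``Smallest singular value of a random rectangular matrix,'' \emph{Comm. Pure Appl. Math.}, vol. 62, 2009.
\bibitem{banks} J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, ``Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time,'' in \emph{FOCS}, 2020.
\bibitem{gu} M. Gu and S. C. Eisenstat, ``Efficient algorithms for computing a strong rank-revealing QR factorization,'' \emph{SIAM J. Sci. Comput.}, vol. 17, 1996.
\bibitem{wolsey} L. A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol. 2, 1982.
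\bibitem{olshevsky} A. Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.
\end{thebibliography}

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:stable}}

We first consider a vector $P(a)$, of any length, whose entries are polynomials of degree at most $D$. We show that, for some $\rho=\delta\phi^{-1}(nD)^{-O(1)}$ and with probability at least $1-\delta/2$,
\begin{equation}\label{eq:flat}
\|P(a')-P(a)\|\le\tfrac12\|P(a)\|\quad\text{on the box of radius $\rho$ around $a$}.
\end{equation}

Let $p$ be such a vector in a single variable. Its coefficients span a space of dimension at most $D+1$. An Auerbach basis of this space gives $p=\sum_ip_ib_i$ with $\|b_i\|=1$ and $|p_i(z)|\le\|p(z)\|$ for all $z$. The nonzero polynomials $p_i$ have at most $D(D+1)$ roots in total. At distance at least $\alpha$ from all of them, $|p_i'(z)|\le(D/\alpha)|p_i(z)|$. Hence $\|p'(z)\|\le\gamma\|p(z)\|$ there, with $\gamma=D(D+1)/\alpha$.

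Let $P_j$ list all partial derivatives of $P$ of order $j$. For each $j<D$ and each edge $e$, apply the preceding bound to $P_j$ as a function of $a_e$, conditioning on the other weights. The total failure probability is at most $2\alpha\phi n^2D^2(D+1)$. Choose $\alpha$ so that this equals $\delta/2$. Outside this event, $\|P_j(a)\|\le\gamma^j\|P(a)\|$ for all $j$. Taylor's formula then gives $\|P(a')-P(a)\|\le(e^{2n^2\gamma\rho}-1)\|P(a)\|$. This proves~\eqref{eq:flat} with $\rho=1/(6n^2\gamma)$.

Now let $s$ be the generic rank of $C$. We may assume that $s\ge1$. Keep $s$ generically independent equations, $C^0u=b^0$. For generic weights, this does not change the solution set. Let $P$ list the maximal minors of $C^0$, and let $Q$ list the determinants formed from $b^0$ and $s-1$ columns of $C^0$. Expanding $b^0=C^0u$ in these determinants, and applying Cramer's rule to a largest minor, gives
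\[
\|Q\|/\|P\|\le\kappa\le s\,\|Q\|/\|P\|
\]
at generic points. With probability at least $1-\delta$, the point $a$ is generic and~\eqref{eq:flat} holds for both $P$ and $Q$, with $D=(n+1)d$. The ratio $\|Q\|/\|P\|$ then changes by a factor of at most $3$ on the box. Since $3s\le6n$, this proves (a).

For (b), let $I$ index a largest minor at $a$. Near $a$ we have $C=C_I\Theta$, where $\Theta=(C^0_I)^{-1}C^0$. Each nonzero entry of $\Theta$ is, up to sign, a maximal minor divided by $\det C^0_I$. By~\eqref{eq:flat} and Cauchy's estimate, $\|\partial P/\partial a_e\|\le\|P\|/(2\rho)$ at $a$. So each entry of $\partial\Theta/\partial a_e$ has modulus at most $1/\rho$ at $a$. If $C(a)u=0$, then $\Theta(a)u=0$, and therefore
\[
\frac{\partial C}{\partial a_e}\,u=C_I\,\frac{\partial\Theta}{\partial a_e}\,u,\qquad\Big\|\frac{\partial\Theta}{\partial a_e}\,u\Big\|_1\le\frac{s}{\rho}\|u\|_1 .
\]
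Since $s\le2n$, this proves (b). \qed

\end{document}
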